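# A Fourth-Root Law for the Local Response Time of Multi-path Dual Congestion Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-path dual congestion control is kept stable under delay by solving a strictly concave approximation of the utility maximization problem. A better approximation forces smaller gains. We determine how much of this slowdown is unavoidable when links keep their integrating law, with gain inversely proportional to the mean round-trip time. Speed is measured by the linearized price response to a capacity step on two parallel links, with a fixed overshoot constant.

At error $\epsilon$, every algorithm in the family of Liu et al. needs $\Omega(1/\epsilon)$ round trips. We prove that every linearizable source law that treats equal routes equally, and stays stable when round-trip times differ by a factor of up to $H$, needs $\Omega(\min\{\epsilon^{-1/4},H^{1/3}\})$ round trips. We attain this bound with three state variables per route. The new scheme has the equilibria of the original family, and these are locally stable, when nondegenerate, on every network of spread at most $H$. Its speed guarantee extends to all networks satisfying a regularity condition, with network-dependent constants.

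## I. Introduction

A multi-path congestion control algorithm decides both how much each user sends and how that traffic is divided among routes. In a dual algorithm, each link integrates its excess load into a price, and sources react to the prices of their routes. Bottlenecks are then fully used at equilibrium. The gains should be set from local information and should give stability for any topology and delays.

The obstacle is that utility is not strictly concave in the route rates, so a tiny price difference can move all the traffic of a source. Voice [1] overcame this by perturbing the objective. Liu et al. [2] extended his model to a family with parameters $\gamma$ and $p$. For $p\ge2$ and a bounded number of routes, their error bound is of order $\gamma/p$. Their stability condition also limits the link gain to order $\gamma/p$. This raises the question of whether accuracy must be paid for with a proportional loss of speed.

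We answer it by keeping the links of [2] and letting the sources be redesigned freely. All results concern local behavior in the fluid model. Our contributions are the following.

1) We show that no choice of parameters brings the response time of the family in [2] below order $1/\epsilon$.

2) We prove a lower bound of order $\min\{\epsilon^{-1/4},H^{1/3}\}$ for linearizable, symmetric source laws with bounded overshoot. The law may have any order, may use derivative action or delay compensation, and may depend on its round-trip time in any way.

3) We construct a scheme that meets this bound. In particular, when nothing is assumed about the delays, the optimal response time is $\Theta(\epsilon^{-1/4})$.

Section II reviews earlier work, and Section III gives the model and treats the family of [2]. Sections IV and V present the lower bound and the matching scheme. Section VI concludes, and the theorems are proved in the Appendix.

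## II. Related Work

The optimization view of congestion control goes back to Kelly et al. [3]. For single-path networks, scalable delay conditions were found by Paganini et al. [4] and Vinnicombe [5]. The link law studied here is that of Kelly's fair dual algorithm [6]. Paganini et al. [7] added dynamics to the sources of a dual algorithm to obtain fairness, given a bound on round-trip times.

For multi-path networks, Han et al. [8] and Kelly and Voice [9] gave delay conditions for primal algorithms, which replace capacity constraints by penalties. Proximal terms [10] and anticipative price terms [11] reach the exact optimum, but to our knowledge without scalable conditions for heterogeneous delays. The closest works are [1] and [2]. They give sufficient conditions for particular dual algorithms, and Voice also showed that the unperturbed dual algorithm loses stability under delay. Table I compares them with our results.

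**Table I. Response time in round trips at error $\epsilon$ and spread $H$**

| Source law | Response time | Reference |
|---|---|---|
| Family of [2], including the model of [1] | $\Omega(\epsilon^{-1})$ | Proposition 1 |
| Any law satisfying Assumption A | $\Omega(\min\{\epsilon^{-1/4},H^{1/3}\})$ | Theorem 1 |
| Scheme of Section V | $O(\min\{\epsilon^{-1/4},H^{1/3}\})$ | Corollary 1 |

Other known limitations concern responsiveness against TCP-friendliness [12] and the size of high-order consensus networks [13]. We know of no earlier lower bound relating accuracy, speed and delay spread over all source laws.

Several of our tools are borrowed. Turning robust stability into a restriction on the range of an analytic function follows Tannenbaum [14] and Ghosh [15]. Lemma 3 is a gain–phase relation in the tradition of Bode. Our scheme evaluates marginal utility at rates one round trip old, as in [9], and its stability proof is a separating half-plane argument of the kind used in [5], [7].

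## III. The Model

### A. Network Model

Each source $s$ has routes $r\in s$, and each route is a set of links $j$ with capacities $c_j$. Let $A$ be the link–route incidence matrix, $x_r$ the route rates, and $y_s=\sum_{r\in s}x_r$. Forward and return delays satisfy $T_{rj}+T_{jr}=T_r>0$. The *spread* of a network is $\max T_r/\min T_r$.

Utilities are $\alpha$-fair, $U_s'(y)=w_sy^{-\alpha}$ with $\alpha>0$. The target problem is

$$\max\Big\{\sum_sU_s(y_s):\ Ax\le c,\ x\ge0\Big\}.\tag{1}$$

The model of [2] replaces $U_s(y_s)$ by

$$V_s(x)=U_s(u_s^q),\qquad u_s=\gamma\sum_{r\in s}x_r^{1/q}+(1-\gamma)y_s^{1/q},\tag{2}$$

where $0<\gamma\le1$, $p>\max\{1,1/\alpha\}$ and $1/p+1/q=1$.

Link prices follow

$$\dot\mu_j(t)=\frac{k\,\mu_j(t)}{c_j\bar T_j}\Big(\sum_{r\ni j}x_r(t-T_{rj})-c_j\Big),\tag{3}$$

where $\bar T_j=\sum_{r\ni j}x_rT_r/\sum_{r\ni j}x_r$ at equilibrium. Route $r$ observes $\lambda_r(t)=\sum_{j\in r}\mu_j(t-T_{jr})$. The scheme of [2] takes $k<\pi\gamma/(4p)$.

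### B. General Dual Algorithms

A *dual algorithm* consists of (3), with any constant $k>0$, and a source law. For the lower bound we only need to describe that law on two parallel links.

A *user of type 0* is a pair of single-route sources, one on each link. A *user of type 1* is one source with a route on each link. All weights are 1. A user $(d,T)$ has type $d$ and round-trip time $T$ on both routes. Write $\mathbb H=\{\operatorname{Re}z>0\}$, and let a hat denote the Laplace transform.

**Assumption A.** When both prices equal 1, user $(d,T)$ has an equilibrium with the same rate $x_{d,T}>0$ on both links. In the linearization there, relative changes $(l,-l)$ of the observed prices cause relative changes $(\xi,-\xi)$ of the rates, with
$$\hat\xi(z)=-F_{d,T}(zT)\,\hat l(z).$$
The function $F_{d,T}$ is holomorphic on $\mathbb H$ and real on the positive axis, and $F_{d,T}(z)/z$ is bounded on some right half-plane.

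Holomorphy excludes no stable design. Two identical users see the same prices, so the difference of their states evolves in open loop and must have no growing mode.

Let $1\le H\le\infty$. Place finitely many users, of spread at most $H$, on two links whose capacities equal the total equilibrium load. The algorithm is *$H$-stable* if no such network has a characteristic root in $\mathbb H$. This asks much less than stability on arbitrary topologies.

### C. Accuracy and Response Time

Consider such a network with a single user $(d,T)$. At time 0, multiply the two capacities by $1-\delta/\alpha$ and $1+\delta/\alpha$. Let $\delta\,m_{d,T}(t)$ be the first-order relative change in the first price after $t$ round trips. Linearizing (3) gives

$$\hat m_{d,T}(z)=\frac{\kappa\,S_{d,T}(z)}{z^2},\qquad S_{d,T}(z)=\frac{z}{z+ke^{-z}F_{d,T}(z)},\qquad\kappa=\frac k\alpha.\tag{4}$$

The optimum of (1) requires $m=1$ for type 0. For type 1 it requires $m=0$, since that source should simply move traffic between its routes.

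Let $0\le\epsilon\le1/4$ and $M,\tau\ge1$. The algorithm has *error $\epsilon$ and response time $\tau$*, with overshoot constant $M$, if

$$|m_{0,T}(t)-1|,\ |m_{1,T}(t)|\ \le\ \epsilon+Me^{-t/\tau}\qquad\text{for all }t\ge0,\ T>0.\tag{5}$$

The first inequality gives $\hat m_{0,T}(z)\ge(1-\epsilon)/z-M\tau$ for $z>0$. Hence

$$\kappa\,S_{0,T}\Big(\frac1{4M\tau}\Big)\ge\frac1{8M\tau}.\tag{6}$$

**Remark 1.** For the model (2), the equilibrium value of $m_{1,T}$ lies between $\gamma/(\alpha p)$ and $2\gamma/(\alpha p)$; see Section V-C. For fixed $\alpha$ and $p\ge2$, this has the order of $e_\gamma-1$, where $e_\gamma=(1+\gamma(2^{1/p}-1))^q$ is the two-route error factor of [2, Lemma 1].

### D. Response Time of the Existing Family

The sources of [2] keep states $\nu,\bar y$ and set
$$x_r=\bar y\Big(\frac{\gamma U'(\bar y)}{\lambda_r-\nu}\Big)^p,\qquad \tilde y=\bar y\Big(\frac{(1-\gamma)U'(\bar y)}{\nu}\Big)^p.$$
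The derivatives of $\nu$ and $\bar y$ are positive multiples of
$$\nu\Big(\tilde y-\sum_rx_r(t-T_r)\Big)\quad\text{and}\quad\gamma\sum_rx_r(t-T_r)^{1/q}+(1-\gamma)\tilde y^{1/q}-\bar y^{1/q}.$$
For $\gamma=1$, the variables $\nu$ and $\tilde y$ are absent.

**Proposition 1.** *If this law satisfies (5), for any $\gamma$, $p$, $k$ and source gains, then $\tau\ge1/(4\pi M\epsilon)$.*

**Proof.** For type 1, symmetry leaves $\nu$ and $\bar y$ unperturbed, so $F_{1,T}$ is a positive constant $F_1$. Since $m_{1,T}$ is bounded, $z+kF_1e^{-z}$ has no zero in $\mathbb H$. This forces $kF_1\le\pi/2$. Also $1/(\alpha F_1)=\lim_{z\downarrow0}z\hat m_{1,T}(z)\le\epsilon$. Thus $\kappa\le\pi\epsilon/2$.

For a single route, let $\xi,\psi,v,n,l$ be the transformed relative perturbations of $x,\tilde y,\bar y,\nu,\lambda$ at a real $z>0$. Put $a=\alpha-1/p>0$. For some $k_1,k_2>0$,
$$-l=\gamma\xi/p+\gamma av-(1-\gamma)n,\qquad\psi=-p(av+n),$$
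$$k_1zn=\psi-e^{-z}\xi,\qquad k_2zv=\gamma e^{-z}\xi+(1-\gamma)\psi-v.$$
Multiply the last two equations by $(1-\gamma)n$ and $av$, and add them. This gives $\xi(\gamma av-(1-\gamma)n)\ge0$, so $\xi l\le0$. Therefore $F_{0,T}(z)\ge0$ and $S_{0,T}(z)\le1$. Now (6) gives $\tau\ge1/(8M\kappa)$. ∎

## IV. A Lower Bound for All Source Laws

### A. Consequences of Stability

In this subsection the algorithm is $H$-stable with $H\ge2$, and $h\in[1,H]$ is finite. Stability with one user makes $S_{d,T}$ holomorphic and zero-free on $\mathbb H$. Let $L_{d,T}=\log S_{d,T}$ be the branch that is real on the positive axis. By Assumption A, $L_{d,T}(z)=O(e^{-\operatorname{Re}z})$ on some right half-plane.

**Lemma 1.** *For all $d,d',T$ and $z\in\mathbb H$,*
$$|\operatorname{Im}(L_{d,T}(z)-L_{d',T/h}(z/h))|<\pi.$$

**Proof.** Take $n$ users $(d,T)$ and $n'$ users $(d',T/h)$, and measure time in units of $T$. The antisymmetric mode has characteristic equation
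$$\frac{n\,x_{d,T}}{S_{d,T}(z)}+\frac{n'x_{d',T/h}}{h\,S_{d',T/h}(z/h)}=0.$$
As $n$ and $n'$ vary, we see that $S_{d,T}(z)/S_{d',T/h}(z/h)$ omits a dense subset of the negative axis. This ratio is zero-free, and it is either identically 1 or an open map. So it omits $(-\infty,0]$. ∎

**Lemma 2.** *For $\operatorname{Re}z\ge1$ we have $|L_{d,T}(z)|\le7e^{-\operatorname{Re}z}<3$.*

**Proof.** We use the following form of the Phragmén–Lindelöf principle. If $D$ is bounded and holomorphic on $\operatorname{Re}z>a$, and is $O(e^{-t\operatorname{Re}z})$ on some right half-plane, then $|D(z)|\le e^{-t(\operatorname{Re}z-a)}\sup|D|$.

Put $\Lambda_n(z)=L_{d,2^nT}(2^nz)-L_{d,2^{n+1}T}(2^{n+1}z)$. Lemma 1 gives $|\tanh(\Lambda_n/4)|<1$ on $\mathbb H$. The principle then gives
$$|\Lambda_n(z)|\le4\operatorname{artanh}\big(e^{-2^n\operatorname{Re}z}\big).$$
For $\operatorname{Re}z\ge1$, these bounds sum over $n\ge0$ to at most $7e^{-\operatorname{Re}z}$.

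The function $L_{d,T}-\sum_n\Lambda_n$ is bounded on a right half-plane. By telescoping, it is $O(e^{-2^n\operatorname{Re}z})$ for every $n$. By the principle it vanishes. ∎

Write $G_T=\hat m_{1,T}$ and $\log G_T(z)=\log\kappa+L_{1,T}(z)-2\log z$.

**Lemma 3.** *Let $\Psi(z)=L_{d,T}(z)-\log G_{T/h}(z/h)$. Then $|\operatorname{Im}\Psi|\le2\pi$, both $\Psi(u)$ and $u^3\Psi'(u)$ are nondecreasing for $u>0$, and*
$$\operatorname{Im}\Psi(1+iy)\ge\frac{y\,\Psi'(1)}{(1+y^2)^2}\qquad(y\ge0).$$

**Proof.** By Lemma 1, $\operatorname{Im}\Psi$ differs from $2\arg z$ by less than $\pi$. It is therefore a bounded harmonic function, odd in $\operatorname{Im}z$. Its boundary values at $i\omega$ satisfy $\psi(\omega)\ge0$ for almost every $\omega>0$. Poisson's formula gives
$$\operatorname{Im}\Psi(u+iy)=\frac4\pi\int_0^\infty\frac{uy\,\omega\,\psi(\omega)}{|(u+iy)^2+\omega^2|^2}\,d\omega,\qquad\Psi'(u)=\frac4\pi\int_0^\infty\frac{u\,\omega\,\psi(\omega)}{(u^2+\omega^2)^2}\,d\omega.$$
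Both monotonicity claims follow from the second formula. The last claim follows from $|(1+iy)^2+\omega^2|\le(1+y^2)(1+\omega^2)$. ∎

The next lemma is the central estimate.

**Lemma 4.** *Suppose $|m_{1,T}(t)|\le\epsilon+M'e^{-t/\tau}$ for all $t,T$, where $M'>0$ and $\tau\ge1$. There is an absolute constant $c>0$ such that, for $1\le n\le\sqrt h$,*
$$\Delta:=\epsilon h+\frac{M'\tau^2}{h}\ \ge\ c\,\kappa\inf_TS_{0,T}(1/n).$$

**Proof.** Let $\Gamma_T=G_T(1/h)$. The hypothesis gives

$$0<\Gamma_T\le\epsilon h+M'\tau\le h\Delta,\qquad|G_T'(z)|\le\frac{\epsilon}{(\operatorname{Re}z)^2}+M'\tau^2.\tag{7}$$

Fix $T$, put $\zeta=\Delta/\Gamma_{T/h}\ge1/h$, and take $\Psi$ from Lemma 3 with $d=1$.

*Step 1: the delay makes $\Psi'(1)$ small.* By (7), $|G_{T/h}((1+iy)/h)/\Gamma_{T/h}-1|\le\zeta y$ for $y\ge0$. When $\zeta y\le1/2$, this implies

$$|\operatorname{Im}\log G_{T/h}((1+iy)/h)|\le20\,\zeta y.\tag{8}$$

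When $\zeta y>1/2$, (8) also holds, because Lemmas 2 and 3 bound its left side by $3+2\pi<10$.

Let $\varphi(y)=y^{-3}\sin^4(y/4)$. This function is entire, odd, and nonnegative for $y>0$. By Lemma 2, $\varphi(y)L_{1,T}(1+iy)$ is holomorphic and $O(|y|^{-3})$ in the closed lower half-plane. Its integral over the real line is therefore zero. By parity,
$$\int_0^\infty\varphi(y)\operatorname{Im}L_{1,T}(1+iy)\,dy=0.$$
Integrating the last inequality of Lemma 3 against $\varphi$ and using (8), we obtain
$$\Psi'(1)\le K\zeta,\qquad K=\frac{20\int_0^\infty y\varphi(y)\,dy}{\int_0^\infty y\varphi(y)(1+y^2)^{-2}\,dy}\ge20.$$

*Step 2: a lower bound on $G_T$.* Put $v=\sqrt{K\zeta}\ge h^{-1/2}$. We claim that $L_{1,T}(v)\ge-4$. For $v\ge1$ this follows from Lemma 2. For $v<1$, Lemma 3 and (7) give
$$\Psi(1)-\Psi(v)\le\int_v^1\frac{K\zeta}{u^3}\,du\le\frac12,\qquad\Big|\frac{G_{T/h}(v/h)}{\Gamma_{T/h}}-1\Big|\le\frac\zeta v\le\frac1{20}.$$
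Hence $L_{1,T}(v)\ge L_{1,T}(1)-\frac12+\log\frac{19}{20}\ge-4$. By (4),
$$G_T(v)\ge\frac{e^{-4}\kappa}{K\Delta}\,\Gamma_{T/h}.$$

*Step 3: comparison across scales.* Put $h'=h/n$, so that $h'\ge1$ and $vh'\ge1$. Apply Lemma 3 to the round-trip times $Th'$ and $T$. It shows that $S_{d,Th'}(u)/G_T(u/h')$ is nondecreasing in $u$.

For $d=1$, compare $u=1$ with $u=vh'$. For $d=0$, compare $u=1/n$ with $u=1$. With Lemma 2, these comparisons give
$$G_T(1/h')\ge e^{-6}G_T(v),\qquad\Gamma_T\ge e^{-3}S_{0,Th'}(1/n)\,G_T(1/h').$$
Therefore
$$\Gamma_T\ge\frac{e^{-13}\kappa\,\inf_{T'}S_{0,T'}(1/n)}{K\Delta}\ \Gamma_{T/h}.$$
Take the supremum over $T$. By (7), $\sup_T\Gamma_T$ is finite and positive, so it cancels. ∎

### B. Main Result

**Theorem 1.** *There is an absolute constant $c>0$ such that every $H$-stable dual algorithm satisfying Assumption A and (5) has*
$$\tau\ge c\,M^{-3/4}\min\{\epsilon^{-1/4},H^{1/3}\}.$$

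The proof is in the Appendix.

**Remark 2.** The bound also applies to settling times. Errors that never exceed $M$, and are at most $\epsilon$ after $\tau$ round trips, satisfy (5) with constant $eM$. The Appendix also gives a version in which speed is measured on link loads.

**Remark 3.** Informally, the exponents come from a balance of phases. Delay forces a loop with response time $\tau$ to have an adverse phase of order at least $\tau^{-2}$ near its round-trip frequency. At that frequency, a much shorter multi-path loop is almost a double integrator, with phase slack of order $\sqrt\epsilon+\tau/H$. The two can share a link only if the slack covers the adverse phase.

## V. A Matching Algorithm

### A. Choice of Scheme

Links run (3) with $k=\sigma$. For each route $r\in s$, the source computes
$$f_r(t)=\log\partial_rV_s\big((x_{r'}(t-T_{r'}))_{r'\in s}\big)-\log\lambda_r(t)$$
and sets

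$$T_r\dot a_r=\sigma f_r,\qquad T_r\dot b_r=\sigma(f_r-b_r),\qquad T_r\dot g_r=4\sigma f_r-g_r,\tag{9}$$

$$x_r=\exp(a_r+b_r+g_r).$$

The state $a_r$ enforces optimality and $b_r$ damps the slow oscillation. The small, fast state $g_r$ offsets the phase lag caused by the delay.

The optimal rates and multipliers of the model (2) form an equilibrium, and this is the equilibrium we study. The approximation bound of [2, Lemma 1] therefore applies unchanged. Call the equilibrium *nondegenerate* if the saturated links have positive prices and linearly independent rows in $A$.

An unsaturated link has price zero and contributes only a negative characteristic root, so we omit such links. Let $\xi_r$ and $m_j$ be the relative perturbations of $x_r$ and $\mu_j$. From now on, $a,b,g,f$ also denote perturbations. The linearized system consists of (9), $\xi=a+b+g$, and

$$\begin{aligned}f_r(t)&=-\sum_{r'}B_{rr'}\xi_{r'}(t-T_{r'})-l_r(t),\qquad l_r(t)=\sum_{j\in r}\frac{\mu_j}{\lambda_r}m_j(t-T_{jr}),\\ c_j\bar T_j\dot m_j(t)&=\sigma\sum_{r\ni j}x_r\xi_r(t-T_{rj}).\end{aligned}\tag{10}$$

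Here $B_{rr'}=-\partial\log(\partial_rV_s)/\partial\log x_{r'}$ for $r,r'\in s$, and $B_{rr'}=0$ for routes of different sources.

**Lemma 5.** *The matrix $B$ is self-adjoint for $\langle\xi,\eta\rangle=\sum_rx_r\lambda_r\bar\xi_r\eta_r$, and its spectrum lies in $[\gamma/p,\alpha]$.*

**Proof.** At equilibrium,
$$\lambda_r=\partial_rV_s=w_su_s^{q(1/p-\alpha)}\big(\gamma x_r^{-1/p}+(1-\gamma)y_s^{-1/p}\big).$$
Put
$$\chi_r=\frac{\gamma x_r^{-1/p}}{\gamma x_r^{-1/p}+(1-\gamma)y_s^{-1/p}}\in[\gamma,1].$$
Then $\nu_s=(1-\chi_r)\lambda_r$ is the same for all $r\in s$. Differentiation gives

$$B_{rr'}=\Big(\alpha-\frac1p\Big)\frac{x_{r'}\lambda_{r'}}{\sum_{r''\in s}x_{r''}\lambda_{r''}}+\frac{\nu_s\,x_{r'}}{p\,\lambda_ry_s}+\frac{\chi_r}{p}\mathbf 1_{r=r'}.\tag{11}$$

The first two terms are self-adjoint and positive semidefinite, and the third is at least $\gamma/p$ times the identity. All entries are nonnegative and each row sums to $\alpha$, which gives the upper bound. ∎

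### B. Main Results

**Theorem 2.** *Let*
$$0<\sigma\le\frac{\max\{(\gamma/p)^{1/4},\,H^{-1/3}\}}{50\max\{1,\alpha\}}.$$
*On every network of spread at most $H$, a nondegenerate equilibrium of (3), (9) is locally exponentially stable.*

With $H=\infty$, this allows a link gain of order $(\gamma/p)^{1/4}$ for arbitrary delays, compared with $\gamma/p$ in [2].

To describe the resulting speed, fix $p$. Call a network *regular* if, as $\gamma\to0$, its equilibrium tends to an optimal pair $(x^0,\mu^0)$ of (1) with three properties:

- Every saturated link has a positive price.
- Every unused route has $\lambda_r^0>U_s'(y_s^0)$.
- The submatrix of $A$ formed by saturated links and used routes has full row rank.

The optimal rates of (1) need not be unique.

**Theorem 3.** *For a regular network there are constants $c,C>0$, depending on $\alpha$, $p$ and the network (including its delays), with the following property. If $0<\gamma,\sigma\le c$, then every solution of (9)–(10) with initial history bounded by 1 satisfies*
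$$|m_j(t)|+\Big|\sum_{r\in s}x_r\xi_r(t)\Big|\le C(\gamma+e^{-c\sigma t})\qquad\text{for all }j,\ s\text{ and }t\ge0.$$

Both theorems are proved in the Appendix.

### C. The Optimal Trade-off

**Corollary 1.** *Fix $\alpha$ and a sufficiently large $M$, depending only on $\alpha$. For $0<\epsilon\le1/4$ and $1\le H\le\infty$, the optimal response time of $H$-stable dual algorithms satisfying Assumption A is*
$$\Theta\big(\min\{\epsilon^{-1/4},H^{1/3}\}\big).$$

**Proof.** Theorem 1 is the lower bound. For the upper bound, use (9) with $p=2+1/\alpha$, $\gamma=c'\epsilon$ and $\sigma=c'\max\{\gamma^{1/4},H^{-1/3}\}$, where $c'=c'(\alpha)$ is small.

Theorem 2 gives $H$-stability. Applied to two identical users, it also gives the holomorphy in Assumption A. The other parts of that assumption are immediate.

The two networks of Section III-C are regular. Their responses, measured in round trips, depend on neither $T$ nor the capacity. By (11), the capacity step moves the equilibrium value of $m$ to 1 for type 0. For type 1 it moves it to $\chi_r/(\alpha p)$, where $\gamma\le\chi_r\le2\gamma$.

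The deviation from the new equilibrium solves (9)–(10) with a bounded constant history. Theorem 3 therefore bounds both errors by $C'(\gamma+e^{-c\sigma t})$, with $C'$ depending only on $\alpha$. For small $c'$, this is (5) with $\tau=O(1/\sigma)$. ∎

## VI. Conclusion

The existing multi-path dual family loses speed at least in proportion to its accuracy. Redesigning the sources and raising the link gain reduces the local response time to order $\min\{\epsilon^{-1/4},H^{1/3}\}$. No source law satisfying Assumption A does better with bounded overshoot.

The lower bound is specific to the link law (3), and we have not optimized the constants. The behavior of the new scheme far from equilibrium remains open, as does the best speed guarantee that is uniform over networks.

## VII. Appendix

### Proof of Theorem 1

We claim that, for an absolute $c'>0$ and all finite $h\in[1,H]$,

$$M\tau\epsilon h+M^2\tau^3/h\ge c'.\tag{12}$$

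If $h<16M^2\tau^2$, the second term exceeds $1/16$. Otherwise $H\ge2$, and (12) follows from (6) and Lemma 4 with $M'=M$ and $n=4M\tau$.

If $\epsilon=0$ and $H=\infty$, letting $h\to\infty$ shows that no finite $\tau$ is possible. In all other cases take $h=\min\{H,\tau\sqrt{M/\epsilon}\}$. The first term of (12) is then at most the second, so $2M^2\tau^3\ge c'h$. This gives the theorem. ∎

*The version for link loads.* In place of (5), suppose that the limiting price errors are at most $\epsilon$. Suppose also that the overload relative to its initial value, which is $\dot m_{d,T}/\kappa$, has modulus at most $Me^{-t/\tau}$. Integration for $d=0$ gives $\kappa M\tau\ge3/4$. For $H\ge2$, apply Lemma 4 with $M'=\kappa M\tau$ and $n=1$, together with Lemma 2. This yields (12) again, and hence the same bound.

### Proof of Theorem 2

By the principle of linearized stability for retarded equations [16], it suffices to show that (9)–(10) has no characteristic root with $\operatorname{Re}z\ge0$.

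Multiply all delays in (10) by $\rho\in[0,1]$, leaving the coefficients fixed. Roots in the closed right half-plane are bounded uniformly in $\rho$. By Rouché's theorem, it is enough to exclude such roots for $\rho=0$, and to exclude imaginary roots for every $\rho$.

Consider a mode $e^{zt}$ in either case, and put $\eta_r=e^{-\rho zT_r}\xi_r$. Since $T_{rj}+T_{jr}=T_r$, the link equation gives $\langle l,\eta\rangle=zQ/\sigma$, where
$$Q=\sum_j\mu_jc_j\bar T_j|m_j|^2=\sum_rx_rT_r\sum_{j\in r}\mu_j|m_j|^2\ge\sum_rx_r\lambda_rT_r|l_r|^2.$$
The last step is Cauchy–Schwarz. As $f=-B\eta-l$, we have

$$\langle f,\eta\rangle+\langle B\eta,\eta\rangle+zQ/\sigma=0.\tag{13}$$

If $z=0$, then $f=0$. Now (13) gives $\eta=0$, so $l=0$, and the rank condition gives $m=0$. The mode is trivial.

If $z\ne0$, it suffices to prove $f=0$, since the whole mode then vanishes. We have $\xi_r=F(zT_r)f_r$, where
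$$F(z)=\sigma\Big(\frac1z+\frac1{z+\sigma}+\frac4{1+z}\Big).$$
For $\rho=0$, the real part of (13) gives $f=0$, because $\operatorname{Re}F(zT_r)>0$.

It remains to treat $z=i\omega$ with $\omega>0$. Put $\theta_r=\omega T_r$. For $\theta>0$, write $W=e^{-i\rho\theta}F(i\theta)$ and $u=\theta/\sigma$. Then $1/u\le|W|\le6/u$. For $\theta\le1/2$, the bounds $\cos\rho\theta\ge7/8$ and $\sin\rho\theta\le\theta$ give

$$\operatorname{Re}W\ge\frac{7}{8(1+u^2)}+\sigma\Big(\frac{7/2-4\theta^2}{1+\theta^2}-2\Big)\ge\frac7{8(1+u^2)}.\tag{14}$$

If all $\theta_r\le1/2$, the real part of (13) again gives $f=0$. So we may assume that all $\theta_r>1/(2H)$.

Put $\beta=50\sigma^2\le1/50$, and add $\beta$ times the imaginary part of (13) to its real part. Lemma 5 and Cauchy–Schwarz give, with $u_r=\theta_r/\sigma$,
$$\langle B\eta,\eta\rangle\ge\frac{\gamma}{2p}\langle\eta,\eta\rangle+\frac{\langle B\eta,B\eta\rangle}{2\alpha},\qquad\frac{|(B\eta)_r|^2}{2\alpha}+\beta u_r|l_r|^2\ge\frac{|f_r|^2}{2\alpha+1/(\beta u_r)}.$$
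It follows that $\sum_rx_r\lambda_r\Phi(\theta_r)|f_r|^2\le0$, where
$$\Phi(\theta)=\operatorname{Re}W+\beta\operatorname{Im}W+\frac{\gamma|W|^2}{2p}+\frac1{2\alpha+1/(\beta u)}.$$

For $\theta\le1/2$ we have $\beta u\le25\sigma\le1/(2\alpha)$, so the last term is at least $\beta u/2$. By monotonicity, it is at least $12.5\sigma$ for $\theta\ge1/2$. We now show that $\Phi>0$ for all $\theta>1/(2H)$.

(a) If $\theta\ge1/2$, then $\Phi\ge12.5\sigma-12(1+\beta)\sigma>0$.

(b) If $\theta\le1/2$ and $u\ge4$, then $\Phi\ge\beta(u/2-6/u)>0$.

(c) If $\theta\le1/2$ and $u\le4$, then (14) gives
$$\Phi>\frac1{20}-\frac{6\beta}u+\frac{\gamma}{2pu^2}.$$
If $\sigma\le(\gamma/p)^{1/4}/50$, then $36\beta^2\le\gamma/(10p)$, so this quadratic in $1/u$ is nonnegative. Otherwise $\sigma\le H^{-1/3}/50$, and then $6\beta/u\le600H\sigma^3<1/20$.

Thus $f=0$. ∎

### Proof of Theorem 3

Constants below are independent of small $\gamma$ and $\sigma$. Put $X=(a,b,m)$. Deleting $g$ and all delays from (9)–(10) leaves a system $\dot X=\sigma J_\gamma X$. Along $\dot X=J_\gamma X$, with $\xi=a+b$, the energy
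$$E=\sum_rx_r\lambda_rT_r(|a_r|^2+|b_r|^2)+\sum_j\mu_jc_j\bar T_j|m_j|^2$$
satisfies

$$\dot E=-2\langle B\xi,\xi\rangle-2\langle b,b\rangle.\tag{15}$$

Let $N_\gamma$ consist of the vectors $(a,0,0)$ that are supported on used routes and satisfy $\sum_{r\in s}x_ra_r=\sum_{r\ni j}x_ra_r=0$ for all $s$ and $j$. Its dimension does not depend on $\gamma$.

*Step 1: the limit $\gamma=0$.* On used routes, $\chi_r=O(\gamma)$, and so $\nu_s\to U_s'(y_s^0)$. On unused routes, $\chi_r=1-\nu_s/\lambda_r$ has a positive limit. By (11), $J_\gamma$ converges to a block triangular matrix $J_0$. Each unused route has its own diagonal block
$$-\frac1{T_r}\begin{pmatrix}\chi_r/p&\chi_r/p\\ \chi_r/p&1+\chi_r/p\end{pmatrix},$$
which is negative definite.

On the remaining block, $E$ is positive definite and nonincreasing. Its eigenvalues therefore have nonpositive real part, and the imaginary ones are semisimple.

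Take an eigenvector of this block with imaginary eigenvalue. By (15), $b=0$ and $B\xi=0$. The equation for $b$ gives $f=0$. Hence $l=0$, and the rank condition gives $m=0$. The equation for $a$ shows that the eigenvalue is zero. Thus zero is the only possible imaginary eigenvalue of $J_0$. It is semisimple, and by (11) its eigenspace is $N_0$.

*Step 2: small $\gamma$.* Let $P$ be the spectral projection of $J_\gamma$ for the eigenvalues tending to zero. Its rank is $\dim N_\gamma$. On the range of $I-P$, the inverse of $J_\gamma$ is uniformly bounded and $\|e^{J_\gamma t}\|\le Ce^{-ct}$.

For $X\in N_\gamma$, formula (11) and the identity $\lambda_r=\nu_s+\chi_r\lambda_r$ give $\|J_\gamma X\|\le C\gamma\|X\|$. Hence $\|(I-P)X\|\le C\gamma\|X\|$. Since the dimensions agree, every unit vector in the range of $P$ lies within $O(\gamma)$ of $N_\gamma$.

On that range, $E$ and $\langle\xi,\xi\rangle$ are therefore both comparable to $\|X\|^2$. So (15) and Lemma 5 give $\dot E\le-c\gamma E$ there.

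Let $\Pi X$ list $J_\gamma X$, $m$, and the sums $\sum_{r\in s}x_r(a_r+b_r)$. The map $\Pi$ is $O(\gamma)$ on $N_\gamma$, so $\|\Pi P\|=O(\gamma)$. We conclude that

$$\|\Pi e^{J_\gamma t}\|\le C(e^{-ct}+\gamma e^{-c\gamma t}).\tag{16}$$

*Step 3: restoring $g$ and the delays.* The full system is $\dot X=\sigma(J_\gamma X+R)$. Here $R(t)$ is a linear combination, with bounded coefficients, of delayed values of $g$ and of differences $X(t)-X(t-t')$ with $0\le t'\le\max T_r$.

With $c$ from (16), put $\phi(t)=\gamma+e^{-c\sigma t/2}$, and assume $c\sigma\max T_r\le1$. For a finite $t_1$, let
$$Y=\sup_{0\le t\le t_1}\frac{\|\Pi X(t)\|+\|R(t)\|}{\phi(t)}.$$
Then $\|\dot X\|\le\sigma Y\phi$ on $[0,t_1]$. Since $T_r\dot g_r=4T_r\dot a_r-g_r$ and the history is bounded, it follows that
$$\|g(t)\|+\|R(t)\|\le C(1+\sigma Y)\phi(t).$$
Direct integration gives
$$\sigma\int_0^t\big(e^{-c\sigma t'}+\gamma e^{-c\gamma\sigma t'}\big)\phi(t-t')\,dt'\le C\phi(t).$$
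Variation of constants and (16) now yield $Y\le C(1+\sigma Y)$. For small $\sigma$, this gives $Y\le2C$ for every $t_1$. The resulting bounds on $\Pi X$ and $g$ prove the theorem. ∎

## References

[1] T. Voice, "Stability of multi-path dual congestion control algorithms," *IEEE/ACM Trans. Netw.*, 2007.

[2] Y. Liu et al., "A large family of multi-path dual congestion control algorithms," arXiv:1104.3636, 2011.

[3] F. Kelly, A. Maulloo and D. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, 1998.

[4] F. Paganini, J. Doyle and S. Low, "Scalable laws for stable network congestion control," *IEEE CDC*, 2001.

[5] G. Vinnicombe, "On the stability of networks operating TCP-like congestion control," *IFAC World Congress*, 2002.

[6] F. Kelly, "Fairness and stability of end-to-end congestion control," *Eur. J. Control*, 2003.

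[7] F. Paganini, Z. Wang, J. Doyle and S. Low, "Congestion control for high performance, stability, and fairness in general networks," *IEEE/ACM Trans. Netw.*, 2005.

[8] H. Han, S. Shakkottai, C. Hollot, R. Srikant and D. Towsley, "Multi-path TCP: a joint congestion control and routing scheme to exploit path diversity in the Internet," *IEEE/ACM Trans. Netw.*, 2006.

[9] F. Kelly and T. Voice, "Stability of end-to-end algorithms for joint routing and rate control," *ACM SIGCOMM Comput. Commun. Rev.*, 2005.

[10] X. Lin and N. Shroff, "Utility maximization for communication networks with multipath routing," *IEEE Trans. Autom. Control*, 2006.

[11] F. Paganini and E. Mallada, "A unified approach to congestion control and node-based multipath routing," *IEEE/ACM Trans. Netw.*, 2009.

[12] Q. Peng, A. Walid, J. Hwang and S. Low, "Multipath TCP: analysis, design and implementation," arXiv:1308.3119.

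[13] E. Tegling, B. Bamieh and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

[14] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, 1980.

[15] B. Ghosh, "Some new results on the simultaneous stabilizability of a family of single input, single output systems," *Syst. Control Lett.*, 1985.

[16] J. Hale and S. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.
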